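\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\title[Minimality of abnormal curves with a degeneracy point]{A short proof of minimality for a family of abnormal curves with a degeneracy point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the rank-2 sub-Riemannian structures of Paddeu and Socionovo, which depend on two exponents $a,b$ and on a smooth function with values in $[0,1]$. For $b$ even and $b\le 2a$, these authors proved that a certain abnormal curve, which has an interior degeneracy point when $b>0$, is length-minimizing near that point. We give a short new proof: a linear map sends each competitor to the Euclidean plane, where the Pythagorean theorem applies. Under the same assumptions, the proof shows that the curve is length-minimizing on its whole domain.
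\end{abstract}

\maketitle

\section{Introduction}

A \emph{geodesic} of a sub-Riemannian manifold is an isometric embedding of an interval. Every geodesic is a normal or an abnormal extremal, and it is called \emph{strictly abnormal} when it is not normal (see \cite{ABB20} for background). Short arcs of normal extremals always minimize length. For strictly abnormal extremals this can fail, and minimality requires a separate argument.

Montgomery \cite{Mon94} showed that strictly abnormal geodesics exist. Liu and Sussmann \cite{LS95} and Agrachev and Sarychev \cite{AS96} then proved local minimality for abnormal curves of rank-2 distributions that have no \emph{degeneracy point}, that is, no time at which the abnormal covector annihilates all brackets of length at most three. Degeneracy points occur in the non-smooth geodesics of \cite{CJMRSSS25,RSS26}. Recently, Boarotto, Paddeu, and Socionovo \cite{BPS} characterized local minimality for a class of curves with such a point, in quasi-homogeneous polynomial structures over the Euclidean plane.

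This article concerns the examples of Paddeu and Socionovo \cite{PS25}, in which the metric is allowed to vary. Fix non-negative integers $a,b$ and a function $\alpha\in C^\infty((-1,1),[0,1])$. On
\begin{equation}\label{eq:manifold}
M:=\Big(-\frac12,\frac12\Big)\times(-1,1)\times\R
\end{equation}
set $\psi(x):=x_1^2x_2^b$ and $\phi(x):=1-\alpha(x_2)x_1x_2^a$. The distribution is
\begin{equation}\label{eq:distribution}
\D:=\mathrm{span}\{X_1,X_2\},\qquad X_1:=\partial_1,\qquad X_2:=\partial_2+\psi\,\partial_3,
\end{equation}
and the metric $g$ on $\D$ is given by
\begin{equation}\label{eq:metric}
g(X_1,X_1)=1,\qquad g(X_1,X_2)=0,\qquad g(X_2,X_2)=\phi .
\end{equation}
The curve
\begin{equation}\label{eq:gamma}
\gamma:(-1,1)\to M,\qquad \gamma(t):=(0,t,0),
\end{equation}
is abnormal, and $t=0$ is a degeneracy point when $b>0$.

The main theorem of \cite{PS25}, Theorem~1.1 there, states that if $b$ is even and $b\le 2a$, then $\gamma|_{[-\varepsilon,\varepsilon]}$ is a geodesic for some $\varepsilon>0$ independent of $\alpha$. We prove it in the following form, in which every $\varepsilon\in(0,1)$ is allowed.

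\begin{theorem}\label{thm:main}
Let $(M,\D,g)$ and $\gamma$ be given by \eqref{eq:manifold}--\eqref{eq:gamma}, with $b$ even and $b\le 2a$. Then, for every $\alpha\in C^\infty((-1,1),[0,1])$, the whole curve $\gamma$ is a geodesic. Moreover, for $-1<t_1<t_2<1$, the arc $\gamma|_{[t_1,t_2]}$ is, up to reparameterization, the only length-minimizer from $\gamma(t_1)$ to $\gamma(t_2)$.
\end{theorem}

The idea is the following. Take a competitor $\omega$ for an arc of $\gamma$ of length $\ell<2$, and suppose that $h:=\max|\omega_1|>0$. The linear map
\[
(x_1,x_2,x_3)\longmapsto \Big(x_1,\;x_2-\frac{x_3}{h^2}\Big)
\]
to the Euclidean plane multiplies the squared length of $\omega$ by at most $1+h^2/2$. By the Pythagorean theorem, the image has squared length at least $\ell^2+4h^2$. Hence $\omega$ is longer than $\ell$.

The proof in \cite[Section~3]{PS25} adapts the method of \cite[Section~7.1]{LS95}. It confines the competitor to a small neighborhood of the origin, expands $\sqrt\phi$, and estimates $\int\psi(\omega)\,dt$ from above and from below in terms of $\beta:=\max\sqrt{\psi(\omega)}$. The possible gain of length is bounded there linearly in $\beta$. A linear loss is therefore needed, and it comes from the lower bound $\int\psi(\omega)\,dt\ge\beta^3/8$, which requires a Lipschitz estimate for $\omega_1\omega_2^{b/2}$. In our argument the gain is only quadratic in $h$, so the Euclidean cost of moving sideways by $h$ already exceeds it. As a result we need no localization, no expansion, and neither of the two integral estimates, and we never differentiate $\psi$ or $\phi$.

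Two ingredients have precedents. From \cite{LS95,PS25} we take the idea of combining the end-point condition with the sign of $\psi$, at a scale given by a maximum along the competitor. Also, the functions $x_2-x_3/h^2$ can be viewed as approximate calibrations. A general method based on families of such functions is developed in \cite{Holder}. As described in Section~1.3 of that paper, it also obtains a linear loss of length from a peak inequality for Lipschitz functions, which is the step avoided here.

\begin{example}
Take $a=1$, $b=2$, and $\alpha\equiv1$. No subarc of $\gamma$ is normal, by \cite[Corollary~2.5]{PS25}. Thus Theorem~\ref{thm:main} gives a strictly abnormal geodesic defined on all of $(-1,1)$, with a degeneracy point at $0$. The proof in \cite{PS25} works on $[-\varepsilon,\varepsilon]$ with $\varepsilon\le 1/65$.
\end{example}

Some relation between $a$ and $b$ is necessary: by \cite[Theorem~1.2]{PS25}, the curve $\gamma$ is not locally geodesic if $\alpha\equiv1$ and $b>4a+4$. We do not consider the range $b>2a$.

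\medskip

Section~\ref{sec:prelim} fixes the notation and records how the assumptions are used. Section~\ref{sec:proof} contains the proof of Theorem~\ref{thm:main}, which relies on none of the results cited above.

\section{Preliminaries}\label{sec:prelim}

An absolutely continuous curve $\omega=(\omega_1,\omega_2,\omega_3):[0,1]\to M$ is \emph{horizontal} if it is tangent to $\D$ almost everywhere, that is, if
\begin{equation}\label{eq:horizontal}
\dot\omega_3=\psi(\omega)\,\dot\omega_2\quad\text{a.e.}
\end{equation}
Its \emph{length} is
\begin{equation}\label{eq:length}
L(\omega):=\int_0^1\sqrt{\dot\omega_1^2+\phi(\omega)\,\dot\omega_2^2}\;dt .
\end{equation}
The distance between two points is the infimum of the lengths of the horizontal curves joining them, and a curve attaining it is a \emph{length-minimizer}. The curve $\gamma$ is horizontal and has unit speed. It is therefore a geodesic if and only if, for all $t_1<t_2$, every horizontal curve from $\gamma(t_1)$ to $\gamma(t_2)$ has length at least $t_2-t_1$.

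Assume that $b$ is even and $b\le2a$. Since $|x_2|<1$ and $0\le\alpha\le1$, we have $\alpha(x_2)^2x_2^{2a}\le x_2^b\le1$. Multiplying by $x_1^2$ gives
\begin{equation}\label{eq:assumption}
(1-\phi)^2\le\psi\le x_1^2\quad\text{on }M .
\end{equation}
In particular $\phi>\frac12$, because $|x_1|<\frac12$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $-1<t_1<t_2<1$ and a horizontal curve $\omega:[0,1]\to M$ from $\gamma(t_1)$ to $\gamma(t_2)$. Set
\[
\ell:=t_2-t_1<2,\qquad h:=\max_{[0,1]}|\omega_1| .
\]
If $h=0$, then $\psi(\omega)=0$ and $\phi(\omega)=1$. Hence $\omega=\gamma\circ\omega_2$ and $L(\omega)=\int_0^1|\dot\omega_2|\,dt\ge\ell$, with equality only if $\omega_2$ is non-decreasing. It remains to show that $L(\omega)>\ell$ when $h>0$.

Consider the plane curve
\[
\kappa:=\Big(\omega_1,\;\omega_2-\frac{\omega_3}{h^2}\Big),
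\]
and denote its Euclidean length by $L_{\mathrm{eu}}(\kappa)$. By \eqref{eq:horizontal}, we have $\dot\kappa=\big(\dot\omega_1,(1-\psi(\omega)/h^2)\,\dot\omega_2\big)$ a.e. At every point of $\omega$, \eqref{eq:assumption} and the arithmetic-geometric mean inequality give
\[
0\le\frac{\psi}{h^2}\le1
\qquad\text{and}\qquad
1-\phi\le\sqrt\psi\le\frac{\psi}{h^2}+\frac{h^2}{4}.
\]
Using these two facts and then $\phi>\frac12$, we obtain
\[
\Big(1-\frac{\psi}{h^2}\Big)^2\le 1-\frac{\psi}{h^2}\le\phi+\frac{h^2}{4}\le\Big(1+\frac{h^2}{2}\Big)\phi .
\]
Comparing with \eqref{eq:length}, we deduce
\begin{equation}\label{eq:above}
L_{\mathrm{eu}}(\kappa)^2\le\Big(1+\frac{h^2}{2}\Big)L(\omega)^2 .
\end{equation}

The curve $\kappa$ joins $(0,t_1)$ to $(0,t_2)$, because $\omega_3(0)=\omega_3(1)=0$, and $|\kappa_1|$ attains the value $h$. The triangle inequality for the integral of the vector $(|\dot\kappa_1|,\dot\kappa_2)$ then gives
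\begin{equation}\label{eq:below}
L_{\mathrm{eu}}(\kappa)^2\ge\Big(\int_0^1|\dot\kappa_1|\,dt\Big)^2+\Big(\int_0^1\dot\kappa_2\,dt\Big)^2\ge4h^2+\ell^2 .
\end{equation}
Since $\ell<2$, we have $4h^2+\ell^2>(1+h^2/2)\,\ell^2$. Thus \eqref{eq:above} and \eqref{eq:below} imply $L(\omega)>\ell$.
\end{proof}

\begin{remark}
The proof uses only \eqref{eq:assumption}, so it applies to any smooth functions $\phi,\psi$ on $M$ satisfying these two inequalities. For instance, given $f\in C^\infty((-1,1),[0,\frac12])$, one may take
\[
\phi(x)=1-x_1f(x_2),\qquad \psi(x)=x_1^2f(x_2)^2+x_1^4 .
\]
The distribution is bracket-generating because $\partial_1^4\psi=24$, and $\gamma$ is a geodesic. At $\gamma(t)$ the brackets $[X_1,X_2]$ and $[X_2,[X_1,X_2]]$ vanish, while $[X_1,[X_1,X_2]]=2f(t)^2\partial_3$. The degeneracy points of $\gamma$ are thus the zeros of $f$, which can form any relatively closed subset of $(-1,1)$.
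\end{remark}

\end{document}
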